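\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\gd}{g^{\downarrow}}
\newcommand{\one}{\mathbf 1}

\title[Optimal moment inequalities under the uniform metric]{Optimal moment inequalities under the uniform metric for a stochastic heat equation with space-colored noise, and a lower bound on Talagrand's constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

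\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider the Dirichlet heat equation on $[0,1]^d$ with a Gaussian noise that is white in time and has a nonnegative homogeneous spatial covariance satisfying Dalang's condition. Shang and Wang derived Talagrand's inequality from a $p$th-moment bound for the supremum of the stochastic convolution, proved for $p>(4+d)/(1-\eta)$ under a spectral hypothesis $(H_\eta)$. We find the best constant in this bound for every such noise, up to factors independent of the noise. It is finite exactly when $p>2$ and an explicit integral converges. For $\eta\le d/2$, the optimal range under $(H_\eta)$ is $p>(2+d)/(1-\eta)$. At the endpoint the bound can fail for predictable integrands, although for $\eta>0$ it holds for all deterministic ones. A different exact criterion governs integrands in $L^p_tL^\infty_x$. Finally, in an example with spatially constant noise, the ${\bf T_2}$ constant grows at least exponentially with the Lipschitz constant of the diffusion coefficient, while the ${\bf T_1}$ constant stays bounded.

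\section{Introduction}

This paper examines how far one can improve the estimates of S. Shang and R. Wang \cite{SW} for the following equation on $D=[0,1]^d$:
\begin{equation}\label{SPDE}
\begin{cases}
\partial_tu(t,x)=\Delta u(t,x)+\sigma(u(t,x))\dot F(t,x)+b(u(t,x)),\\
u(t,x)=0,\quad x\in\partial D,\\
u(0,x)=u_0(x).
\end{cases}
\end{equation}
Here $u_0$ is continuous and vanishes on $\partial D$, the coefficients have Lipschitz constants $L_\sigma$ and $L_b$, and $|\sigma|\le K_\sigma$. The noise is centered and Gaussian, with
\[
\ee F(\vp)F(\psi)=\int_0^\infty\!\!\int_{\rr^d}\int_{\rr^d}\vp(s,x)f(x-y)\psi(s,y)\,dx\,dy\,ds .
\]
The function $f\ge0$ is continuous away from the origin, and it is the Fourier transform of a nonzero tempered measure $\lambda\ge0$. For $\eta\in[0,1]$ consider the hypothesis
\[
K_\eta:=\int_{\rr^d}\frac{\lambda(d\xi)}{(1+|\xi|^2)^\eta}<\infty. \tag{$H_\eta$}
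\]
Dalang's condition $(H_1)$, see \cite{Dal}, is assumed throughout.

Let $G_t(x,y)$ be the Dirichlet heat kernel of $D$ and fix $T>0$. For a predictable field $\vp$, put
\[
Z_\vp(t,x)=\int_0^t\!\!\int_DG_{t-s}(x,y)\vp(s,y)F(ds,dy),\qquad Z_\vp^*=\sup_{[0,T]\times D}|Z_\vp|.
\]
Under $(H_\eta)$ with $\eta<1$, Propositions 2.2 and 2.3 of \cite{SW} give
\begin{equation}\label{M1}
\ee (Z_\vp^*)^p\le C\int_0^T\sup_{y\in D}\ee|\vp(s,y)|^p\,ds
\end{equation}
for $p>(4+d)/(1-\eta)$, and, for all smaller $p>0$ and all $\ve>0$,
\begin{equation}\label{M2}
\ee (Z_\vp^*)^p\le \ve\,\ee\sup_{[0,T]\times D}|\vp|^p+C_\ve\,\ee\int_0^T\sup_{y\in D}|\vp(s,y)|^p\,ds .
\end{equation}

A probability measure $\mu$ on a metric space satisfies ${\bf T_i}$ with constant $C$, for $i=1,2$, if
\[
W_i(\nu,\mu)^2\le2C\,H(\nu|\mu)\quad\text{for all probability measures }\nu,
\]
where $W_i$ is the Wasserstein distance and $H$ is the relative entropy. From \eqref{M2} with $p=2$, Shang and Wang deduce ${\bf T_2}$ for the law of $u$ under the uniform metric. Their constant contains an exponential factor involving $L_\sigma$.

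The Girsanov coupling behind this deduction goes back to H. Djellout, A. Guillin and L. Wu \cite{DGW}. For space-time white noise it was used by D. Khoshnevisan and A. Sarantsev \cite{KS} and by S. Shang and T. Zhang \cite{SZ}; see \cite{LSZ,SZ2} for later developments. The moment estimate has since been improved by the factorization method. L. Chen and J. Huang \cite{CH} obtained supremum bounds for colored noise on $\rr^d$. Following them, M. Salins \cite{Sal} proved, for white noise on the circle and $p>6$, a stronger form of \eqref{M1} with $\ee\iint|\vp|^p$ on the right. M. Salins and Y. Zhang \cite{SaZ} gave a related bound for colored noise on bounded domains. The method of \cite{CH,Sal} reaches all $p>(2+d)/(1-\eta)$, and we regard sufficiency in that open range as known.

Sharp results are available in neighboring settings. S. Cox and J. van Winden \cite{CW} found the optimal logarithmic weights for suprema of countably many stochastic integrals. A. Agresti, F. Germ and M. Veraar \cite{AGV} proved sharp Sobolev-space bounds for non-trace class noise. M. Veraar and J. van Winden \cite{VW} constructed semigroups on Hilbert spaces for which a square integrable integrand, necessarily random, has an unbounded stochastic convolution. That predictable and deterministic integrands can behave differently outside UMD spaces goes back to D. Garling \cite{Gar}. We know of no earlier characterization of the noises for which \eqref{M1} holds.

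Our main purpose is to give such a characterization by proving matching lower and upper bounds. The noise enters only through
\begin{equation}\label{k}
k(t)=\int_{\rr^d}e^{-8\pi^2t|\xi|^2}\lambda(d\xi).
\end{equation}
We show in Theorems \ref{thm1} and \ref{thm2} that \eqref{M1} holds if and only if $p>2$ and
\begin{equation}\label{test}
\int_0^T\Big(t^{1-\frac{d+2}p}\,k(t)\Big)^{\frac{p}{2(p-1)}}\,\frac{dt}t<\infty .
\end{equation}
The best constant is comparable to the $(p-1)$th power of this integral, uniformly in $f$.

At $p=(2+d)/(1-\eta)$ with $0<\eta<1$, hypothesis $(H_\eta)$ is equivalent to \eqref{test} with the outer exponent replaced by $1$. This weaker condition suffices for deterministic integrands (Proposition \ref{propdet}), but not for predictable ones. The reason is that a predictable integrand can observe the noise at one scale and then move to the place where the outcome was favorable. The standard deviations of the different scales then add up, instead of their variances.

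The same construction tells exactly when one may take $\ve=0$ in \eqref{M2}. For $p=2$, the case used in \cite{SW}, this is impossible for every noise. For Riesz kernels and $p\ge2$ below the critical exponent, we also find the order of $C_\ve$. Finally, an example with $f\equiv1$ shows that exponential dependence on $L_\sigma$ cannot be removed from the ${\bf T_2}$ constant by any choice of coupling.

Section 2 treats the moment inequalities and Section 3 the transportation constant. Some elementary estimates are collected in the Appendix.

\section{Optimal moment estimates for the stochastic convolution}

\subsection{Stochastic integrals and the main results}

Functions on $D$ are extended by zero, and $\|\cdot\|_q$ is the norm of $L^q(D)$. We write $S_t$ for the semigroup with kernel $G_t$, and $H_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$. Let
\[
\|\psi\|_\HH^2=\iint\psi(y)f(y-z)\psi(z)\,dy\,dz,
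\]
so that $k(t)=\|H_t\|_\HH^2$. This seminorm is translation invariant. Since $f\ge0$, it is monotone: $|\psi_1|\le\psi_2$ implies $\|\psi_1\|_\HH\le\|\psi_2\|_\HH$. For predictable $\psi$ and $r\ge2$, Burkholder's inequality \cite{Dal,K} reads
\begin{equation}\label{BDG}
\ee\Big|\int_0^T\!\!\int_D\psi(s,y)F(ds,dy)\Big|^r\le(4r)^{r/2}\,\ee\Big(\int_0^T\|\psi(s)\|_\HH^2ds\Big)^{r/2}.
\end{equation}
If no continuous version is available, $Z_\vp^*$ means the essential supremum of the family of random variables $|Z_\vp(t,x)|$.

Let $\Gamma_{p,q}$ and $\Gamma_p$ be the least constants in $[0,\infty]$ such that
\[
\ee(Z_\vp^*)^p\le\Gamma_{p,q}^p\,\ee\int_0^T\|\vp(s)\|_q^p\,ds,\qquad
\ee(Z_\vp^*)^p\le\Gamma_p^p\int_0^T\sup_{y}\ee|\vp(s,y)|^pds
\]
for all predictable $\vp$ for which $Z_\vp$ is defined. Thus \eqref{M1} says that $\Gamma_p<\infty$, and \eqref{M2} with $\ve=0$ says that $\Gamma_{p,\infty}<\infty$. Since $D$ has volume one,
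\[
\Gamma_{p,\infty}\le\Gamma_p\le\Gamma_{p,p},\qquad \Gamma_{p,\infty}\le\Gamma_{p,q}.
\]
For $p>2$ put $p'=p/(p-1)$, $t_j=2^{1-2^j}T$, and
\begin{align*}
\alpha(t)&=k(t)^{\frac12}\,t^{\frac12-\frac1p-\frac d{2q}},&
\cA_{p,q}&=\Big(\int_0^T\alpha(t)^{p'}\frac{dt}t\Big)^{1/p'},\\
\kappa(t)&=\Big(\int_0^tk(s)^{\frac p{p-2}}ds\Big)^{\frac12-\frac1p},&
\cB_p&=\Big(\sum_{j\ge0}\big(2^{j/2}\kappa(t_j)\big)^{p'}\Big)^{1/p'}.
\end{align*}
Unless stated otherwise, the constants $c,C$ and those implied by $\asymp$ depend only on $d,p,q,T$, and in particular not on $f$. The constants $c_d,C_d$ depend only on $d$.

\begin{theorem}\label{thm1}
Let $2<p<\infty$ and $2\le q<\infty$.
\begin{itemize}
\item[(a)] $\Gamma_{p,q}\asymp\cA_{p,q}$ and $\Gamma_p\asymp\cA_{p,p}$.
\item[(b)] If $\cA_{p,q}<\infty$, then $Z_\vp$ is well defined and has a continuous version for every predictable $\vp$ with $\ee\int_0^T\|\vp(s)\|_q^pds<\infty$.
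\item[(c)] If $\cA_{p,q}=\infty$, there is a predictable $\vp\ge0$ with $\int_0^T\|\vp(s)\|_q^pds\le1$ such that $Z_\vp$ is almost surely unbounded on $[0,T)\times D$. If $q=p$, one can also require $\int_0^T\sup_y\ee|\vp(s,y)|^pds\le1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
If $2<p<\infty$, then $\Gamma_{p,\infty}\asymp\cB_p$. If $0<p\le2$, then $\Gamma_{p,\infty}=\infty$ for every noise, and hence $\Gamma_p=\Gamma_{p,q}=\infty$.
\end{theorem}

\begin{rem}\rm
Theorem \ref{thm2} is not obtained by setting $q=\infty$ in Theorem \ref{thm1}. Suppose that $\beta:=1-2/p\in(0,d/2)$, and take $f=\sum_{j\ge1}j^{-2}t_j^{d/2-\beta}H_{t_j}$. With $q=\infty$ we have $\alpha(t)\le C\sum_jj^{-1}\min(t/t_j,t_j/t)^{c}$, so $\cA_{p,\infty}<\infty$. But $\kappa(t_j)\ge\alpha(t_j)\ge c/j$, so $\cB_p=\infty$.
\end{rem}

\begin{cor}\label{cor}
Let $\eta\in[0,1)$, $\beta=\min(\eta,d/2)$ and $p>0$.
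\begin{itemize}
\item[(a)] Inequality \eqref{M1} holds for every noise satisfying $(H_\eta)$ if and only if $p>(2+d)/(1-\beta)$.
\item[(b)] Inequality \eqref{M2} holds with $\ve=0$ for every noise satisfying $(H_\eta)$ if and only if $p>2/(1-\beta)$.
\end{itemize}
\end{cor}

For $0<\eta\le d/2$, the failure at the endpoint in (a) cannot be detected with deterministic integrands.

\begin{proposition}\label{propdet}
Assume $(H_\eta)$ with $0<\eta<1$, and let $p=(2+d)/(1-\eta)$. Then every deterministic $\vp\in L^p([0,T]\times D)$ satisfies
\[
\ee(Z_\vp^*)^p\le CK_\eta^{p/2}\int_0^T\|\vp(s)\|_p^p\,ds .
\]
\end{proposition}

The next statement applies to the Riesz kernel $f(x)=|x|^{-2\beta}$ with $0<2\beta<2\wedge d$. Its constants may depend on $f$.

\begin{proposition}\label{propeps}
Suppose that $k(t)\asymp t^{-\beta}$ on $(0,T]$, where $0<\beta<1$, and let $2\le p<2/(1-\beta)$. As $\ve\downarrow0$, the least constant in \eqref{M2} satisfies
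\[
C_\ve\asymp\ve^{1-\frac2{p(1-\beta)}}\big(\log(1/\ve)\big)^{\frac1{1-\beta}}.
\]
\end{proposition}

\subsection{Lower bounds}

Following favorable outcomes through nested sets is a classical way to find large values of a random series; see \cite{Kah}. Here the integrand itself follows the chosen branch. We make the choices by backward induction, so that later moves cannot spoil earlier gains.

Fix finite alphabets $A_1,\dots,A_J$ and disjoint left-open, right-closed intervals $I_1,\dots,I_J\subset(0,T)$, listed from left to right. A word of length $j$ is an element of $A_1\times\dots\times A_j$. Suppose that we are given:
\begin{itemize}
\item a point $x_w\in D$ for each word $w$ of length $J$;
\item a bounded deterministic function $\vp_v$, vanishing outside $I_j\times D$, for each word $v$ of length $j-1$, where $1\le j\le J$.
\end{itemize}
Let $K_v=\{x_w:w\text{ extends }v\}$ and $Y_v(x)=Z_{\vp_v}(T,x)$.

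\begin{lemma}\label{select}
Suppose that
\begin{equation}\label{gain}
\ee\max_{i\in A_j}\int Y_v\,d\nu_i\ge a_j
\end{equation}
for every $j$, every word $v$ of length $j-1$, and all probability measures $\nu_i$ on $K_{vi}$, $i\in A_j$. Then there is a random word $V$ of length $J$, with initial segments $V_0,\dots,V_J$, such that $\vp=\sum_j\vp_{V_{j-1}}$ is predictable and
\[
\ee Z_\vp(T,x_V)\ge\sum_ja_j,\qquad
\|Z_\vp(T,x_V)\|_{L^2(\Omega)}\le\sum_j|A_j|^{1/2}\sup_{|v|=j-1,\ x\in D}\|Y_v(x)\|_{L^2(\Omega)}.
\]
\end{lemma}

\begin{proof}
We define random points $X_v\in K_v$, with laws $\nu_v$. For words of length $J$ put $X_w=x_w$. For $v$ of length $j-1$, let $\iota_v$ be the first $i\in A_j$ that maximizes $\int Y_v\,d\nu_{vi}$, and put $X_v=X_{v\iota_v}$. The measures $\nu_{vi}$ are deterministic. Hence $\iota_v$ depends only on the noise in $I_j$, and $X_v$ only on the noise in $I_j\cup\dots\cup I_J$.

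Let $V_0$ be the empty word and $V_j=V_{j-1}\iota_{V_{j-1}}$. Then $\vp$ is predictable, $x_V=X_{V_j}$ for every $j$, and
\[
Z_\vp(T,x_V)=\sum_{j=1}^J\ \sum_{|v|=j-1}\ \sum_{i\in A_j}\one_{\{V_{j-1}=v\}}\one_{\{\iota_v=i\}}Y_v(X_{vi}).
\]
The objects $V_{j-1}$, $(Y_v,\iota_v)$ and $X_{vi}$ depend on disjoint sets of times, so they are independent. The $j$th term therefore has mean
\[
\sum_v\pp(V_{j-1}=v)\,\ee\max_i\int Y_v\,d\nu_{vi}\ge a_j .
\]
Its second moment is at most $\sum_v\pp(V_{j-1}=v)\sum_i\int\ee Y_v(x)^2\nu_{vi}(dx)$. The triangle inequality gives the second assertion.
\end{proof}

Below, $\mathbf e$ is the first coordinate vector and $\delta_*\le1/8$ is a small positive constant depending only on $d$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm1}(a), and of (c)]
\emph{Step 1. A binary tree.} Put $\delta_j=4^{-j}\min(\sqrt T,\delta_*)$. Fix $J$, a point $z\in[1/4,3/4]^d$, and numbers $y_1,\dots,y_J>0$ with $\sum y_j^p=1$. Take
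\[
A_j=\{-1,+1\},\qquad I_j=(T-\delta_j^2,\,T-\delta_j^2/2],\qquad x_{(i_1,\dots,i_j)}=z+\mathbf e\sum_{m\le j}i_m\delta_m .
\]
For $v$ of length $j-1$ let
\[
Q_v=x_v+\delta_j\big([1,2]\times[0,1]^{d-1}\big),\qquad
\vp_v=y_j\,\delta_j^{-2/p-d/q}\,\one_{I_j\times Q_v}.
\]
All these cubes lie in $[1/8,7/8]^d$. Whichever branch is chosen,
\begin{equation}\label{budget}
\int_0^T\|\vp(s)\|_q^p\,ds\le\sum_jy_j^p=1 .
\end{equation}

Let $x_\pm\in K_{v,\pm1}$, $y\in Q_v$ and $\tau\in[\delta_j^2/2,\delta_j^2]$. Then $x_\pm=x_v+\theta_\pm\delta_j\mathbf e$ with $|\theta_\pm\mp1|\le1/3$. Consequently
\[
|y-x_+|^2\le(d+1)\delta_j^2,\qquad |y-x_-|^2-|y-x_+|^2\ge\big(\tfrac{25}9-\tfrac{16}9\big)\delta_j^2=\delta_j^2 .
\]
By \eqref{GH}, for $\delta_*$ small enough,
\[
G_\tau(x_+,y)-G_\tau(x_-,y)\ge(4\pi\delta_j^2)^{-d/2}e^{-(d+1)/2}(1-e^{-1/4})-C_d\ge c_d\delta_j^{-d}.
\]
This bound survives averaging over $x_\pm$ with any probability measures $\nu_\pm$ on $K_{v,\pm1}$. By monotonicity of $\|\cdot\|_\HH$ and \eqref{cube}, the centered Gaussian variable $\xi=\int Y_v\,d\nu_+-\int Y_v\,d\nu_-$ satisfies
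\[
\ee\xi^2\ge c_d\,y_j^2\,\delta_j^{2-4/p-2d/q}\,k(\delta_j^2)=c_d\,y_j^2\alpha(\delta_j^2)^2.
\]
The left side of \eqref{gain} equals $\frac12\ee|\xi|$. Thus \eqref{gain} holds with $a_j=c_dy_j\alpha(\delta_j^2)$. Also $\ee Y_v(x)^2\le C_da_j^2$, by $G\le H$ and \eqref{doubling}. Lemma \ref{select} and the Paley--Zygmund inequality give
\begin{equation}\label{PZ}
\pp\Big(\sup_{x\in D}Z_\vp(T,x)\ge c_d\sum_{j\le J}y_j\alpha(\delta_j^2)\Big)\ge c_d .
\end{equation}
Choose the $y_j$ so that the sum equals $(\sum_{j\le J}\alpha(\delta_j^2)^{p'})^{1/p'}$. By \eqref{doubling}, its limit as $J\to\infty$ is at least $c\cA_{p,q}$. Together with \eqref{budget}, this proves $\Gamma_{p,q}\ge c\cA_{p,q}$.

\emph{Step 2. A random root.} Let $q=p$. Choose $z$ uniformly from $[1/4,3/4]^d\cap\delta_J\mathbb Z^d$, as a function of the noise in $(0,T/2]$, and then carry out Step 1. The field $\vp$ is still predictable, and \eqref{budget} and \eqref{PZ} still hold.

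Given $z$ and the earlier letters, each letter of $V$ is the sign of a nondegenerate centered Gaussian variable. Hence $V$ is uniformly distributed and independent of $z$. The set $Q_{V_{j-1}}-z$ is a cube of side $\delta_j$ determined by $V$. It follows that $\pp(y\in Q_{V_{j-1}})\le C_d\delta_j^d$ for every $y$, and so
\[
\int_0^T\sup_y\ee|\vp(s,y)|^pds\le C_d\sum_j\delta_j^2\cdot y_j^p\delta_j^{-2-d}\cdot\delta_j^d=C_d .
\]
Thus $\Gamma_p\ge c\cA_{p,p}$.

\emph{Step 3. Unbounded paths.} Suppose that $\cA_{p,q}=\infty$, and let $T_m=(1-2^{-m})T$. Apply the construction on the time interval $(T_{m-1},T_m]$ with $J$ large, and multiply by a small constant. This gives a bounded predictable $\vp_m\ge0$, supported in that interval and depending only on the noise there, such that
\[
\int\|\vp_m(s)\|_q^pds\le2^{-m},\qquad \pp\big(\|Z_{\vp_m}(T_m,\cdot)\|_\infty\ge m\big)\ge c_d .
\]
If $q=p$, we may also require $\int\sup_y\ee|\vp_m(s,y)|^pds\le2^{-m}$. The displayed events are independent, so almost surely infinitely many of them occur. For $\vp=\sum_m\vp_m$ we have
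\[
Z_{\vp_m}(T_m,\cdot)=Z_\vp(T_m,\cdot)-S_{T_m-T_{m-1}}Z_\vp(T_{m-1},\cdot).
\]
These fields are continuous in $x$, because $\vp$ vanishes just before each $T_m$. Since $S_t$ contracts the uniform norm, $\sup_m\|Z_\vp(T_m,\cdot)\|_\infty=\infty$ almost surely.
\end{proof}

When $q=\infty$, the integrand can be spread over many sites at no cost. Giving the sites different sign patterns in time separates the corresponding Gaussian variables, however strongly the noise is correlated in space.

\begin{lemma}\label{signs}
There is $\Lambda\ge4$, depending only on $d$, with the following property. Let $0<\tau_1<\tau_2\le\min(T,\delta_*^2)$, and suppose that the points $x_i=x_0+i\Lambda\sqrt{\tau_2}\,\mathbf e$, $1\le i\le N$, lie in $[1/4,3/4]^d$. Let $g\ge0$ be bounded, measurable and zero outside $[\tau_1,\tau_2)$. Then there is a deterministic $\vp$ with $|\vp(T-\tau,y)|\le g(\tau)$ such that
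\[
\ee\max_{i\le N}\int Z_\vp(T,x)\,\nu_i(dx)\ge c_d\Big(\log N\int g(\tau)^2k(\tau)\,d\tau\Big)^{1/2}
\]
for all finitely supported probability measures $\nu_i$ on $\{|x-x_i|\le\sqrt{\tau_1}\}$.
\end{lemma}

\begin{proof}
The measure $g^2k\,d\tau$ has no atoms, and we may assume it is nonzero. Choose functions $\epsilon_1,\dots,\epsilon_N$ of $\tau$ that are independent symmetric signs under its normalization. Put
\[
Q_m(\tau)=x_m+[0,\sqrt\tau]^d,\qquad \vp(T-\tau,\cdot)=g(\tau)\sum_m\epsilon_m(\tau)\one_{Q_m(\tau)}.
\]
The cubes are disjoint. Fix $\tau\in[\tau_1,\tau_2)$ and let $\bar G_i(y)=\int G_\tau(x,y)\nu_i(dx)$. By \eqref{GH}, there is $c_0>0$, depending only on $d$, such that
\[
\bar G_i\ge c_0\tau^{-d/2}\ \text{ on }Q_i,\qquad
\bar G_i\le\tau^{-d/2}e^{-\Lambda^2(m-i)^2/16}\ \text{ on }Q_m,\ m\ne i.
\]
Choose $\Lambda$ so that $\sum_{m\ne0}e^{-\Lambda^2m^2/16}\le c_0/4$.

Suppose that $\epsilon_i(\tau)\ne\epsilon_l(\tau)$. In the expansion of $(\bar G_i-\bar G_l)\vp$, the terms $\bar G_i\one_{Q_i}$ and $\bar G_l\one_{Q_l}$ then have the same sign. Estimating all other terms by the triangle inequality and using \eqref{cube}, we get
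\[
\|(\bar G_i-\bar G_l)\vp(T-\tau)\|_\HH\ge\frac{c_0}2\,g(\tau)\tau^{-d/2}\|\one_{Q_1}\|_\HH\ge c_d\,g(\tau)\sqrt{k(\tau)} .
\]
For $i\ne l$, such $\tau$ carry half of the mass of $g^2k\,d\tau$. So our $N$ centered Gaussian variables have mutual $L^2(\Omega)$-distances at least $a:=c_d(\int g^2k)^{1/2}$. By Sudakov's inequality \cite[Chapter 3]{LT}, their expected maximum is at least a universal multiple of $a\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm2}]
For small $\tau$, apply Lemma \ref{signs} with $\tau_1=\tau/2$, $\tau_2=\tau$, $g=\one_{[\tau/2,\tau)}$ and $N=\lfloor(4\Lambda\sqrt\tau)^{-1}\rfloor$. All moments of a seminorm of a centered Gaussian vector are equivalent \cite[Chapter 3]{LT}. So we obtain a deterministic $\vp$ such that, for every $p>0$,
\begin{equation}\label{onestep}
|\vp(s,y)|\le\one_{(T-\tau,T]}(s),\qquad \ee(Z_\vp^*)^p\ge c\big(\tau k(\tau)\log(1/\tau)\big)^{p/2}.
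\end{equation}
Since $k(\tau)\ge k(T)>0$, letting $\tau\to0$ shows that $\Gamma_{p,\infty}=\infty$ for $p\le2$.

Now let $p>2$, and put
\[
N_j=\Big\lfloor\frac1{2\Lambda}\sqrt{t_{j-1}/t_j}\Big\rfloor,\qquad
\kappa_j=\Big(\int_{t_{j+1}}^{t_j}k(s)^{\frac p{p-2}}ds\Big)^{\frac12-\frac1p}.
\]
Since $t_{j-1}/t_j=2^{2^{j-1}}$, there is $j_*=j_*(d,T)$ such that $t_{j-1}\le\delta_*^2$ and $\log N_j\ge c_d2^j$ for all $j\ge j_*$.

Index the levels of a tree by a finite set $\mathcal J$ of integers $j\ge j_*$, all of the same parity. At level $j$ use the alphabet $\{1,\dots,N_j\}$ and the interval $(T-t_j,T-t_{j+1}]$. Start at the center of $D$, and let the letter $i$ at level $j$ move the current point by $i\Lambda\sqrt{t_j}\,\mathbf e$. All points stay in $[1/4,3/4]^d$. The moves after level $j$ have total length at most
\[
\tfrac12\big(\sqrt{t_{j+1}}+\sqrt{t_{j+3}}+\cdots\big)\le\sqrt{t_{j+1}} .
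\]
Hence Lemma \ref{signs}, with $\tau_1=t_{j+1}$ and $\tau_2=t_j$, applies at each vertex of level $j$. Take for $g$ the multiple of $k^{1/(p-2)}\one_{[t_{j+1},t_j)}$ with $L^p$-norm $y_j$, where $\sum_{j\in\mathcal J}y_j^p=1$. Then $\int g^2k=y_j^2\kappa_j^2$, so \eqref{gain} holds with $a_j=c_d2^{j/2}\kappa_jy_j$.

Lemma \ref{select} yields a predictable $\vp$ with $\int_0^T\|\vp(s)\|_\infty^pds\le1$ and $\ee Z_\vp^*\ge\sum a_j$. Optimizing over the $y_j$, over $\mathcal J$ and over the two parities gives
\[
\Gamma_{p,\infty}\ge c\,\big\|(2^{j/2}\kappa_j)_{j\ge j_*}\big\|_{\ell^{p'}}.
\]
Since $2^{j/2}\kappa(t_j)\le\sum_{i\ge j}2^{-(i-j)/2}\,2^{i/2}\kappa_i$, Young's inequality lets us replace $\kappa_j$ by $\kappa(t_j)$. Finally, $\kappa(t_j)\le(T/t_{j_*})^{1/2}\kappa(t_{j_*})$ for $j<j_*$, because $k$ is nonincreasing. Thus $\Gamma_{p,\infty}\ge c\cB_p$.
\end{proof}

\subsection{Matching upper bounds}

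Put $\ell_n=2^{-n}T$. For $0\le m<n$, let $\cI_{m,n}$ be the family of left-open, right-closed intervals $I\subset[0,T]$ with endpoints in $\ell_n\mathbb Z$ and length in $(0,2\ell_m]$. Denote the right endpoint of $I$ by $e_I$, and set
\[
Z^I(t,x)=\int_I\int_DG_{t-s}(x,y)\vp(s,y)F(ds,dy),\qquad
M_{m,n}=\max_{I\in\cI_{m,n}}\ \sup_{t\ge e_I+\ell_n}\|Z^I(t,\cdot)\|_\infty .
\]
We assume that $\vp\in L^2([0,T]\times D)$ almost surely. With $Y^I=Z^I(e_I+\ell_n/2,\cdot)$, the stochastic Fubini theorem gives
\begin{equation}\label{semigroup}
Z^I(t,\cdot)=S_{t-e_I-\ell_n/2}\,Y^I,\qquad t\ge e_I+\ell_n .
\end{equation}
We use this continuous version of $Z^I$.

\begin{lemma}\label{chain}
Let $0=n_0<n_1<\cdots$. If $Z_\vp$ is well defined and $\sum_jM_{n_j,n_{j+1}}<\infty$ almost surely, then $Z_\vp$ has a continuous version and $Z_\vp^*\le\sum_jM_{n_j,n_{j+1}}$.
\end{lemma}

\begin{proof}
For $t\in[0,T]$ let $\pi_n(t)=(\lfloor t/\ell_n\rfloor-1)^+\ell_n$. Then $\pi_0(t)=0$ and $\pi_n(t)\uparrow t$. For $m<n$, the interval $I=(\pi_m(t),\pi_n(t)]$ is either empty, or belongs to $\cI_{m,n}$ and satisfies $t\ge e_I+\ell_n$.

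Sum $Z^I(t,x)$ over the intervals $(\pi_{n_j}(t),\pi_{n_{j+1}}(t)]$. The series converges uniformly, its sum is a version of $Z_\vp$, and it obeys the stated bound. The partial sum over $(0,\pi_{n_j}(t)]$ is a c\`adl\`ag $C(D)$-valued function of $t$ with finitely many jumps. Almost surely each jump equals $Z^I(t,\cdot)$ with $I=(t-2\ell_{n_j},t-\ell_{n_j}]$. The jumps are thus bounded by $M_{n_{j-1},n_j}\to0$, so the limit is continuous.
\end{proof}

\begin{lemma}\label{block}
Let $p\ge2$, $2\le q\le r<\infty$ and $r\ge2p$. Let $g$ be predictable, with $g(s)\ge\|\vp(s)\|_q$ and $g\in L^2(0,T)$ almost surely. Put
\[
\theta_I=\Big(\int_Ik(e_I+\ell_n-s)g(s)^2ds\Big)^{1/2},\qquad I\in\cI_{m,n}.
\]
Then
\begin{equation}\label{blockq}
\|M_{m,n}\|_{L^p(\Omega)}\le C_d\sqrt r\,\ell_n^{-\frac d{2q}}\,\Big\|\Big(\sum_I\theta_I^r\Big)^{1/r}\Big\|_{L^p(\Omega)}.
\end{equation}
If $g(s)\ge\|\vp(s)\|_\infty$, then, with a constant depending only on $d$ and $T$,
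\begin{equation}\label{blockinf}
\|M_{m,n}\|_{L^p(\Omega)}\le C_{d,T}\sqrt{pn}\,\big\|\max_I\theta_I\big\|_{L^p(\Omega)}.
\end{equation}
\end{lemma}

Estimate \eqref{blockinf} is of the same kind as \cite[Theorem 1]{CW}.

\begin{proof}
For $s\in I$ let $\tau=e_I+\ell_n/2-s$. By \eqref{schur} and \eqref{doubling},
\[
\|G_\tau(x,\cdot)\vp(s)\|_\HH^2\le2^dk(e_I+\ell_n-s)\,\big(H_\tau*\vp(s)^2\big)(x).
\]
Since $\tau\ge\ell_n/2$, Young's inequality gives $\|H_\tau*\vp(s)^2\|_{r/2}\le\ell_n^{-d(1/q-1/r)}g(s)^2$. By \eqref{BDG} and Minkowski's inequality,
\[
\ee\|Y^I\|_r^r\le\big(2^{d+2}r\,\ell_n^{-d(1/q-1/r)}\big)^{r/2}\,\ee\theta_I^r .
\]
For $t\ge\ell_n/2$, the operator $S_t:L^r\to L^\infty$ has norm at most $\ell_n^{-d/(2r)}$. So \eqref{semigroup} gives
\[
\ee M_{m,n}^r\le\big(2^{d+2}r\,\ell_n^{-d/q}\big)^{r/2}\,\ee\sum_I\theta_I^r .
\]
For a stopping time $\zeta\le T$, the same bound applies to $\vp\one_{[0,\zeta]}$ and $g\one_{[0,\zeta]}$. This stopping does not change $M_{m,n}$ on $\{\zeta=T\}$. Lemma \ref{lenglart} now yields \eqref{blockq}. For \eqref{blockinf}, take $q=r=2pn$ and use $|\cI_{m,n}|\le4^n$.
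\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm1}(a), and of (b)]
Assume $\cA_{p,q}<\infty$. Let $g(s)=\|\vp(s)\|_q$, with $\ee\int_0^Tg^p<\infty$. By \eqref{doubling}, $\sum_{n\ge1}\alpha(\ell_n)^{p'}\asymp\cA_{p,q}^{p'}$. The convolution is well defined: since $p'<2$, inequality \eqref{schur} and H\"older's inequality on dyadic intervals give
\begin{align*}
\int_0^t\|G_\tau(x,\cdot)\vp(t-\tau)\|_\HH^2d\tau&\le C\int_0^tk(\tau)\tau^{-d/q}g(t-\tau)^2d\tau\\
&\le C\|g\|_{L^p}^2\sum_n\alpha(\ell_n)^2<\infty .
\end{align*}

Take $r=\max(q,2p)$, and let $h_n,h_n'$ be the quantities associated with $g$ in Lemma \ref{hardy}. Let $E$ be a set of measure $\ell_n$ on which $g$ takes its largest values. Intervals in $\cI_{n-1,n}$ have length at most $4\ell_n$, and each point lies in at most ten of them. Therefore
\begin{align*}
\Big(\sum_{I\in\cI_{n-1,n}}\|g\|_{L^2(I)}^r\Big)^{1/r}
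&\le C\|g\one_E\|_{L^2}+C\ell_n^{\frac12-\frac1r}\|g\one_{E^c}\|_{L^r}\\
&=C\ell_n^{\frac12-\frac1p}(h_n+h_n').
\end{align*}
By \eqref{blockq}, $\|M_{n-1,n}\|_{L^p(\Omega)}\le C\alpha(\ell_n)\|h_n+h_n'\|_{L^p(\Omega)}$. H\"older's inequality in $n$ and Lemma \ref{hardy} give
\begin{equation}\label{holder}
\ee\Big(\sum_nM_{n-1,n}\Big)^p\le\Big(\sum_n\alpha(\ell_n)^{p'}\Big)^{p-1}\sum_n\frac{\ee M_{n-1,n}^p}{\alpha(\ell_n)^p}\le C\cA_{p,q}^p\,\ee\int_0^Tg^p .
\end{equation}
Lemma \ref{chain} and $\Gamma_p\le\Gamma_{p,p}$ finish the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm2}]
Assume $\cB_p<\infty$. Let $g(s)=\|\vp(s)\|_\infty$, with $\ee\int_0^Tg^p<\infty$. The convolution is well defined, since $\int_0^tk(\tau)g(t-\tau)^2d\tau\le\kappa(T)^2\|g\|_{L^p}^2$.

Take $n_j=2^j-1$, so that $\ell_{n_j}=t_j$, and let $\gd$ be the decreasing rearrangement of $g$. For $I\in\cI_{n_j,n_{j+1}}$, the Hardy--Littlewood rearrangement inequality gives
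\begin{align*}
\theta_I^2&\le2\int_0^{t_j}k(\tau+t_{j+1})\gd(\tau)^2d\tau\\
&\le2k(t_{j+1})\|\gd\|_{L^2(0,t_{j+1})}^2+2\kappa(t_j)^2\|\gd\|_{L^p(t_{j+1},t_j)}^2 .
\end{align*}
Since $k(t_{j+1})t_{j+1}^{1-2/p}\le\kappa(t_j)^2$, estimate \eqref{blockinf} shows that
\[
\|M_{n_j,n_{j+1}}\|_{L^p(\Omega)}\le C2^{j/2}\kappa(t_j)\,\Big\|h_{n_{j+1}}+\|\gd\|_{L^p(t_{j+1},t_j)}\Big\|_{L^p(\Omega)}.
\]
By Lemma \ref{hardy}, the $p$th powers of the last norms sum to at most $C\ee\int_0^Tg^p$. Apply H\"older's inequality as in \eqref{holder}, and then Lemma \ref{chain}.
\end{proof}

\subsection{The critical exponents}

\begin{proof}[Proof of Corollary \ref{cor}]
In this proof constants may depend on $f$. Under $(H_\eta)$ we have $k(t)\le Ct^{-\eta}$ on $(0,T]$, and $k(t)\le Ct^{-d/2}$ by \eqref{doubling}. Hence $k(t)\le Ct^{-\beta}$, so $\cA_{p,p}$ and $\cB_p$ are finite in the stated ranges.

For the converse, Theorem \ref{thm2} covers $p\le2$. If $\beta=0$, take $f\equiv1$. Then $k\equiv1$, and $\cA_{p,p}=\infty$ for $2<p\le d+2$. If $\beta>0$, take $f=\int_0^1H_s\,w(s)\,ds$, where
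\[
w(s)=\begin{cases}s^{d/2-1-\beta}(\log(e/s))^{-1-\beta},&\beta<d/2,\\ s^{-1}(\log(e/s))^{-2-\beta},&\beta=d/2.\end{cases}
\]
This $f$ is positive, integrable, positive definite, and continuous away from the origin. For $t\le1$,
\[
k(t)=\int_0^1\big(4\pi(2t+s)\big)^{-d/2}w(s)\,ds\asymp t^{-\beta}(\log(e/t))^{-1-\beta}.
\]
By \eqref{Keta}, the noise satisfies $(H_\beta)$ and hence $(H_\eta)$.

At $p=(2+d)/(1-\beta)$ we have $(1+\beta)p'/2\le1$, so $\cA_{p,p}=\infty$. At $p=2/(1-\beta)$ we have $\kappa(t)\asymp(\log(e/t))^{-1/2}$ for $t\le1$, so the terms defining $\cB_p$ do not tend to zero. For $p>2$ below the respective exponents, the integrals defining $\cA_{p,p}$ and $\kappa$ diverge like a power.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propdet}]
Take $q=p$ and write $\alpha_n=\alpha(\ell_n)$, so that $\alpha_n^2=k(\ell_n)\ell_n^\eta$. By \eqref{doubling} and \eqref{Keta}, $\sum_{n\ge1}\alpha_n^2\le CK_\eta$. Multiplying $f$ and $\vp$ by constants, we may assume that $\sum\alpha_n^2=1$ and that $\mu=|\vp|^pds\,dy$ is a probability measure. We will bound the covering numbers of the Gaussian field $Z_\vp$ independently of $f$ and $\vp$.

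For $z=(t,x)$ put
\[
R_n^z(s,y)=G_{t-s}(x,y)\one_{\{\ell_n\le t-s<2\ell_n\}},\qquad Z_n(z)=\iint R_n^z\vp\,dF .
\]
Let $R=R_n^z$ or $R=R_n^z-R_n^{z'}$. By \eqref{schur} and H\"older's inequality for the measure $|R|\,ds\,dy$,
\begin{equation}\label{var}
\ee\Big|\iint R\vp\,dF\Big|^2\le C\alpha_n^2\Big(\ell_n^{-1}\iint|R|\Big)^{1-2/p}\Big(\ell_n^{d/2}\int|R|\,d\mu\Big)^{2/p}.
\end{equation}
Both brackets on the right are bounded by a constant.

Fix an integer $N\ge1$ and let $\mathcal S=\{n:\alpha_n>N^{-1/(4p)}\}$. Then $|\mathcal S|\le N$ and $\sum_{n\in\mathcal S}\alpha_n\le N^{1/(4p)}$. For fixed $z$, the $Z_n(z)$ use disjoint time windows, whose $\mu$-masses $m_n$ sum to at most one. Hence
\begin{equation}\label{small}
\ee\Big|\sum_{n\notin\mathcal S}Z_n(z)\Big|^2\le C\sum_{n\notin\mathcal S}\alpha_n^2m_n^{2/p}\le C\Big(\sum_{n\notin\mathcal S}\alpha_n^{\frac{2p}{p-2}}\Big)^{1-2/p}\le CN^{-1/p^2}.
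\end{equation}
The case $N=1$ shows that $Z_\vp=\sum_nZ_n$ is well defined and has variance at most $C$.

On each of the $d+1$ coordinate intervals of $[0,T]\times D$, mark $N+1$ quantiles, including the endpoints, which cut $\mu$ into slabs of mass $1/N$. For each quantile $a$ and each $n\in\mathcal S$, mark also those of the following points that lie in the interval:
\begin{itemize}
\item $a+i\ell_n/N$ for $0\le i\le2N$, on the time axis;
\item $a+i\sqrt{\ell_n}/N$ for $|i|\le N^2$, on a space axis.
\end{itemize}
The marked points cut $[0,T]\times D$ into at most $CN^{4(d+1)}$ boxes. Let $z=(t,x)$ and $z'$ lie in one box, and let $n\in\mathcal S$. There are three cases.

First, suppose that the time side of the box is at most $\ell_n/N$ and all its space sides are at most $\sqrt{\ell_n}/N$. Then $\iint|R_n^z-R_n^{z'}|\le C\ell_n/N$ by \eqref{grad}.

Second, suppose that the time side is longer. Then $(t-2\ell_n,t)$ contains no quantile, so the support of $R_n^z$ has $\mu$-mass at most $1/N$.

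Third, suppose that the $i$th space side is longer. Then the slab $\{|y_i-x_i|<N\sqrt{\ell_n}\}$ has $\mu$-mass at most $1/N$, and outside it $\ell_n^{d/2}R_n^z\le e^{-N^2/8}$.

In the last two cases $\ell_n^{d/2}\int R_n^z\,d\mu\le C/N$, and likewise for $z'$. Since $p>3$, inequality \eqref{var} gives in every case
\[
\|Z_n(z)-Z_n(z')\|_{L^2(\Omega)}\le C\alpha_nN^{-1/(2p)}.
\]
Summing over $\mathcal S$ and using \eqref{small}, we find that each box has diameter at most $CN^{-1/(2p^2)}$ in the metric $\|Z_\vp(z)-Z_\vp(z')\|_{L^2(\Omega)}$. The covering numbers for this metric therefore satisfy $\mathcal N(\delta)\le C\delta^{-C}$ for $\delta\le1$. Dudley's inequality \cite[Chapter 11]{LT} gives $\ee Z_\vp^*\le C\int_0^C\sqrt{\log\mathcal N(\delta)}\,d\delta\le C$. The equivalence of Gaussian moments completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propeps}]
Put $\omega_n=(n\ell_n^{1-\beta})^{1/2}$ and $g(s)=\|\vp(s)\|_\infty$. By \eqref{blockinf} and H\"older's inequality,
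\[
\ee M_{n-1,n}^p\le C\omega_n^p\min\Big\{\ee\sup_sg(s)^p,\ \ell_n^{-1}\ee\int_0^Tg^p\Big\}.
\]
Use the first bound for $n>N$ and the second for $n\le N$. Since $0<(1-\beta)/2<1/p$, we have $\sum_{n>N}\omega_n\le C\omega_N$ and $\sum_{n\le N}\omega_n\ell_n^{-1/p}\le C\omega_N\ell_N^{-1/p}$. By Lemma \ref{chain},
\[
C_\ve\le C\omega_N^p/\ell_N\quad\text{whenever }\ve\ge C\omega_N^p .
\]
Conversely, \eqref{onestep} with $\tau=\ell_N$ gives $\ve+C_\ve\ell_N\ge c\omega_N^p$ for large $N$. Thus
\[
C_\ve\ge\tfrac c2\,\omega_N^p/\ell_N\quad\text{whenever }\ve\le\tfrac c2\,\omega_N^p .
\]
In either bound we can choose $N$ with $\omega_N^p\asymp\ve$. Then $\ell_N^{1-\beta}\asymp\ve^{2/p}/\log(1/\ve)$, which gives the assertion.
\end{proof}

\section{Transportation inequality}

\subsection{The main result}

Let $L\ge1$ and $0<T\le1$. Consider \eqref{SPDE} with
\begin{equation}\label{example}
f\equiv1,\qquad b=0,\qquad u_0=0,\qquad \sigma(v)=\tfrac12(1-L^2v^2)^+ .
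\end{equation}
The assumptions of \cite{SW} hold with $\eta=0$, $K_0=1$, $K_\sigma=1/2$, $L_b=0$ and $L_\sigma=L$. Let $C_i(L,T)$ be the least ${\bf T_i}$ constant of the law of $u$ on $C([0,T]\times D)$ with the uniform metric.

\begin{theorem}\label{thm3}
For the equation given by \eqref{example}, $C_1(L,T)\le C_d$, whereas
\[
\frac1{9L^2}\Big(\frac1{10d}\,e^{\min\{L^2T/8,\ L/40\}}-1\Big)\le C_2(L,T)\le C_dL^2e^{8(d+3)L^2T}.
\]
\end{theorem}

Hence the ${\bf T_2}$ constant for \eqref{SPDE} has no bound in terms of $d,T,K_\eta,K_\sigma,L_b,L_\sigma$ that is subexponential in $L_\sigma$. For large $L$ and $L^{-3/2}\le T\le(5L)^{-1}$, the logarithm of $C_2(L,T)$ has exact order $L^2T$. For fixed $T$, the theorem places this logarithm between multiples of $L$ and $L^2$, and we do not determine its order.

\subsection{The proof of Theorem \ref{thm3}}

Here $k\equiv1$ and $F(ds,dy)=dy\,dB_s$ for a real Brownian motion $B$. The lower bound comes from showing that, at the center of the cube, $u$ is exponentially unlikely to be near zero, although its law is symmetric.

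\begin{proof}
\emph{Step 1. The lower bound.} Let $\rho(v)=\frac12(1-v^2)^+$, a $1$-Lipschitz function, and put $U=Lu$. We compare $U$ with a diffusion $X$:
\[
U(t,x)=L\int_0^tS_{t-s}\big[\rho(U(s,\cdot))\big](x)\,dB_s,\qquad X_t=L\int_0^t\rho(X_s)\,dB_s .
\]
Since $\rho$ is Lipschitz and vanishes at $\pm1$, the process $X$ stays in $(-1,1)$. By It\^o's formula, $e^{L^2t/8}(1-X_t^2)^{1/2}$ is a positive local martingale. Therefore
\begin{equation}\label{X}
\pp(|X_t|\le3/4)\le2e^{-L^2t/8}.
\end{equation}

Let $m(t,x)=\ee|U(t,x)-X_t|^2$, which is bounded. The measure $G_{t-s}(x,y)\,dy$, together with an extra atom of mass $1-S_{t-s}1(x)$, is a probability measure. So the It\^o isometry and Jensen's inequality give
\[
m(t,x)\le L^2\int_0^t\Big(S_{t-s}m(s,\cdot)(x)+\tfrac14\big(1-S_{t-s}1(x)\big)\Big)ds .
\]
Put $w(x)=\sum_{i=1}^d(e^{-Lx_i}+e^{-L(1-x_i)})$. The function $e^{L^2t}w(x)$ is positive, solves the heat equation, and is at least $1$ on $\partial D$. By the maximum principle it dominates both $S_tw$ and $1-S_t1$. Hence $y(t)=\sup_xm(t,x)/(e^{L^2t}w(x))$ satisfies
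\[
y(t)\le L^2\int_0^t\big(y(s)+\tfrac14\big)ds,\qquad\text{so that}\qquad y(t)\le\tfrac14e^{L^2t}.
\]
Let $x_0$ be the center of $D$ and $t=\min\{T,(5L)^{-1}\}$. Then
\[
m(t,x_0)\le\tfrac d2e^{2L^2t-L/2}\le\tfrac d2e^{-L^2t/2}.
\]
With \eqref{X} and Chebyshev's inequality, this gives
\begin{equation}\label{gap}
\vartheta:=\pp\big(|U(t,x_0)|\le1/2\big)\le2e^{-L^2t/8}+16\,m(t,x_0)\le10d\,e^{-L^2t/8}.
\end{equation}

The ${\bf T_2}$ inequality passes to $1$-Lipschitz images with the same constant \cite[Lemma 2.1]{DGW}. On $\rr$, ${\bf T_2}$ with constant $C$ implies the Poincar\'e inequality $\mathrm{Var}(\psi)\le C\,\ee|\psi'|^2$; see \cite{OV}. Apply this to the law of $u(t,x_0)$, with $\psi(v)=\chi(Lv)$. Here $\chi$ is smooth and odd, equals $1$ on $[1/2,\infty)$, and satisfies $|\chi'|\le3$. Since $\sigma$ is even, the law of $u$ is symmetric, so $\psi$ has mean zero. We obtain
\[
1-\vartheta\le9L^2\,\vartheta\,C_2(L,T).
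\]
Together with \eqref{gap}, this is the lower bound.

\emph{Step 2. The upper bound.} Let $P$ be the law of $u$ and let $H(Q|P)<\infty$. We use the coupling of \cite[Lemma 3.1 and Section 3.2]{SW}. It provides fields $u$ and $v$ with laws $Q$ and $P$, a driving Brownian motion, and a predictable process $h$ such that $\ee\int_0^Th^2=2H(Q|P)$ and
\[
u(t,\cdot)-v(t,\cdot)=Z_{\sigma(u)-\sigma(v)}(t,\cdot)+\int_0^tS_{t-s}\big[\sigma(u(s,\cdot))\big]h(s)\,ds .
\]
The last term is bounded by $\frac12\Theta_t$, where $\Theta_t=\|h\|_{L^2(0,t)}$.

Let $r=d+3$, let $\zeta\le T$ be a stopping time, and put $\vp=(\sigma(u)-\sigma(v))\one_{[0,\zeta]}$. Then $|\vp|\le L(|Z_\vp|+\frac12\Theta_\zeta)$. By \eqref{BDG}, the bounded function $y(t)=\sup_x\|\vp(t,x)\|_{L^r(\Omega)}^2$ satisfies
\[
y(t)\le8rL^2\int_0^ty(s)\,ds+L^2\|\Theta_\zeta\|_{L^r(\Omega)}^2 .
\]
Since $r>d+2$ and $T\le1$, Theorem \ref{thm1} on $[0,1]$ gives $\Gamma_r\le C_d$. Gronwall's lemma then yields
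\[
\Big\|\sup_{[0,\zeta]\times D}|u-v|\Big\|_{L^r(\Omega)}\le C_dLe^{4rL^2T}\|\Theta_\zeta\|_{L^r(\Omega)}.
\]
By Lemma \ref{lenglart} with $p=2$, $W_2(Q,P)^2\le C_dL^2e^{8rL^2T}H(Q|P)$.

\emph{Step 3. The ${\bf T_1}$ constant.} We have $u=Z_{\sigma(u)}$ and $|\sigma|\le1/2$. By \eqref{blockinf} and Lemma \ref{chain} on $[0,1]$, for all $p\ge2$,
\[
\big\|\sup|u|\big\|_{L^p(\Omega)}\le C_d\sum_{n\ge1}\sqrt{pn2^{-n}}\le C_d\sqrt p .
\]
Hence $\ee\exp(c_d\sup|u|^2)\le2$. By \cite[Theorem 2.3]{DGW}, such a Gaussian moment bound implies ${\bf T_1}$ with a constant depending only on $c_d$.
\end{proof}

\section{Appendix}

We first record the kernel estimates used above.

\begin{lemma}
We have $0\le G_t(x,y)\le H_t(x-y)$, and
\begin{gather}
G_t(x,y)\ge H_t(x-y)-C_d,\qquad x\in D,\ y\in[1/8,7/8]^d,\label{GH}\\
\int_D\big(\sqrt t\,|\nabla_xG_t(x,y)|+t\,|\partial_tG_t(x,y)|\big)dy\le C_d,\label{grad}\\
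k(t)\le k(s)\le(t/s)^{d/2}k(t),\qquad 0<s\le t,\label{doubling}\\
\|\one_{[0,\delta]^d}\|_\HH\ge c_d\,\delta^d\sqrt{k(\delta^2)},\label{cube}\\
\|R\psi\|_\HH^2\le\big\||R|*f\big\|_{L^\infty(\rr^d)}\int|R|\psi^2,\qquad \|H_t*f\|_{L^\infty(\rr^d)}=k(t/2).\label{schur}
\end{gather}
For $0<\eta\le1$, with constants depending only on $\eta$ and $T$,
\begin{equation}\label{Keta}
K_\eta\asymp\int_0^Tk(t)\,t^{\eta-1}dt .
\end{equation}
\end{lemma}

\begin{proof}
As a function of $(t,x)$, the difference $H_t(x-y)-G_t(x,y)$ solves the heat equation with zero initial value. Its boundary values are nonnegative, and are at most $C_d$ if $y\in[1/8,7/8]^d$. The maximum principle gives $G\le H$ and \eqref{GH}. By the method of images, \eqref{grad} reduces to the same bound for $H_t$ on $\rr^d$.

The function $k$ is nonincreasing by \eqref{k}. On the other hand,
\[
t^{d/2}k(t)=(8\pi)^{-d/2}\int e^{-|x|^2/(8t)}f(x)\,dx
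\]
is nondecreasing. This is \eqref{doubling}.

We have $H_{\delta^2}\le\delta^{-d}\sum_{m\in\mathbb Z^d}a_m\one_{\delta m+[0,\delta]^d}$ with $a_m\ge0$ and $\sum a_m\le C_d$. Monotonicity, translation invariance and the triangle inequality for $\|\cdot\|_\HH$ give \eqref{cube}.

The first part of \eqref{schur} follows from $2|\psi(y)\psi(z)|\le\psi(y)^2+\psi(z)^2$. The second holds because $H_t*f$ is the Fourier transform of the positive measure $e^{-4\pi^2t|\xi|^2}\lambda(d\xi)$. Finally, \eqref{Keta} follows from $\int_0^Te^{-8\pi^2t|\xi|^2}t^{\eta-1}dt\asymp(1+|\xi|^2)^{-\eta}$.
\end{proof}

The next lemma is a form of E. Lenglart's domination inequality \cite{Len}. A similar stopping argument leads to \eqref{M2} in \cite{SZ,SW}.

\begin{lemma}\label{lenglart}
Let $M\ge0$ be a random variable, and let $\Theta$ be a continuous, adapted, nondecreasing process with $\Theta_0=0$. Suppose that $\ee[M^r\one_{\{\zeta=T\}}]\le\ee\Theta_\zeta^r$ for all stopping times $\zeta\le T$. Then $\ee M^p\le3\,\ee\Theta_T^p$ for $0<p\le r/2$.
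\end{lemma}

\begin{proof}
Taking $\zeta=T\wedge\inf\{t:\Theta_t\ge y\}$, we obtain
\[
\pp(M>y)\le\pp(\Theta_T\ge y)+y^{-r}\ee(\Theta_T\wedge y)^r .
\]
Integration against $py^{p-1}dy$ gives $\ee M^p\le(2+\frac p{r-p})\ee\Theta_T^p$.
\end{proof}

The last lemma is a discrete Hardy inequality. Its use in Section 2.3 is a dyadic analogue of B. Jawerth's embedding theorem \cite{Jaw}.

\begin{lemma}\label{hardy}
Let $2<p<r<\infty$, and let $\gd$ be the decreasing rearrangement of a nonnegative $g\in L^p(0,T)$. For $n\ge1$ put
\[
h_n=\ell_n^{\frac1p-\frac12}\|\gd\|_{L^2(0,\ell_n)},\qquad h_n'=\ell_n^{\frac1p-\frac1r}\|\gd\|_{L^r(\ell_n,T)}.
\]
Then $\sum_nh_n^p\le C_p\int_0^Tg^p$ and $\sum_n(h_n')^p\le C_{p,r}\int_0^Tg^p$.
\end{lemma}

\begin{proof}
Let $\gamma_i=\ell_i^{1/p}\gd(\ell_i)$ for $i\ge1$. Then $\sum\gamma_i^p\le2\int_0^Tg^p$. On the interval $(\ell_i,\ell_{i-1})$, which has length $\ell_i$, we have $\gd\le\gd(\ell_i)$. Therefore
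\[
h_n\le\sum_{i>n}2^{-(i-n)(\frac12-\frac1p)}\gamma_i,\qquad h_n'\le\sum_{1\le i\le n}2^{-(n-i)(\frac1p-\frac1r)}\gamma_i .
\]
Young's inequality for sequences gives both assertions.
\end{proof}

\end{document}
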